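# On the Height of the Error Peak in Reconstructing Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under least-squares reconstruction of a noisy $k$-bandlimited graph signal, the error can grow with the sample size and peak at $k$ samples. We ask how much of this peak remains when the vertices are ordered well. General bounds allow noise amplification of order $k$ at the peak. For every connected weighted graph, with its combinatorial or normalised Laplacian, we replace $k$ by $w+1$, where $w$ counts the graph frequencies in a band of fixed, large ratio around the cutoff. In particular, a sufficiently large constant ratio $\lambda_{k+1}/\lambda_k$ makes reconstruction from exactly $k$ vertices stable, uniformly in $k$ and in the graph. No ratio below $2$ does so. For the combinatorial Laplacian with equal leverage scores, the least signal-to-noise ratio at which some ordering has non-increasing error tends to $0$ dB as this ratio grows.

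## I. Introduction

A $k$-bandlimited signal on a graph with $N$ vertices is determined by its values on a suitable set of $k$ vertices. Whether so few samples are useful under noise is a separate question. Sripathmanathan, Dong and Bronstein [1], [2] showed that under least squares (LS) an extra sample increases the mean squared error (MSE) exactly when the signal-to-noise ratio (SNR) is below a threshold $\tau$. Along any ordering of the vertices, $\tau$ is positive exactly $k$ times. In their experiments at low SNR, the error of greedy optimal schemes climbs until the sample size reaches $k$. In regression this behaviour is known as sample-wise double descent [3].

These theorems determine the sign of $\tau$, but its size decides whether the effect matters. If the best ordering has $\tau$ close to $1$, extra samples hurt only when the noise is about as strong as the signal, or stronger. If the best $\tau$ grows with $k$, no fixed SNR is safe. The authors of [1] leave noise-aware sample size bounds as future work.

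We make two contributions. First, on every graph we bound the height and the width of the peak, for a well-chosen ordering, by a count of frequencies near the cutoff. Under a large eigengap we obtain the optimal leading constant and, with a condition on leverage scores, a monotone error curve. Second, we prove the sampling principle behind these bounds. If a $k$-dimensional space is at an angle below $45^\circ$ from the span of $k$ disjointly supported vectors, then it can be sampled stably with one vertex from each support. The angle $45^\circ$ cannot be increased.

## II. Related Work

### A. Graph Sampling

Random sampling is stable with $O(k\log k)$ samples [4]. Determinantal sampling recovers clean signals from exactly $k$ samples [5]. Bayesian reconstruction has monotone error, but needs the noise level [6]. Pesenson and Pesenson [7] use Poincaré inequalities on clusters to reconstruct signals from cluster averages. Theorem 4(b) has a hypothesis of the same kind, and observes one vertex per cluster.

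### B. Subset Selection

Write $\xi_2(\mathcal S)$ for the noise sensitivity of LS on a sample set $\mathcal S$, defined in Section III. For every $m\ge k$, some uniqueness set of size $m$ satisfies [8], [9]
$$\xi_2(\mathcal S)\le \frac{k(N-k+1)}{m-k+1}.\tag{1}$$
At $m=k$ this is $k(N-k+1)$, which is also the guarantee of the recent algorithms in [11], [12]. For rows in general position, volume sampling attains (1) with equality in expectation [10], whatever the spectrum. Our aim is $\xi_2=O(N)$ at $m=k$. We will choose one vertex from each of several sets. For arbitrary matrices, minimising $\xi_2$ under such a constraint is hard even to approximate [13].

### C. Eigenvalues and Clusters

Higher-order Cheeger inequalities produce disjoint sparse cuts from small eigenvalues. Lee, Oveis Gharan and Trevisan [14] obtain $k$ sets, with no loss depending on $k$, when $\lambda_{4k}\gtrsim(\log k)^2\lambda_{2k}$. Li [15] obtains $k$ sets of conductance $O(\sqrt{\lambda_k\log(k+1)})$ on every graph. Structure theorems such as [16] compare given clusters with eigenvectors.

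We need a count of clusters that involves no logarithm and assumes no gap between consecutive eigenvalues, and we prove one in Appendix B. The proof borrows localisation in cones from [14], the passage from minimal sets to inner expansion from [17], and the improvement of a set by smoothing from Kun [18].

## III. Preliminaries

### A. Graph Signals and Bandlimitedness

Let $\mathcal G$ be a connected undirected graph with $N$ vertices and positive edge weights. Let $L$ be its combinatorial or symmetric normalised Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and put $\lambda_{N+1}=\infty$. Fix an orthonormal eigenbasis. The matrix $U_j$ holds its first $j$ vectors, $V_j$ is their span, and $P_j$ is the orthogonal projection onto $V_j$. The $k$-bandlimited signals are the elements of $V_k$.

The *leverage score* of a vertex is $\ell_v=(P_k)_{vv}$. The *angle* between two subspaces of equal dimension is their largest principal angle.

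### B. Sampling and Reconstruction

Let $X_{\mathcal S}$ consist of the rows of $U_k$ indexed by $\mathcal S$. We call $\mathcal S$ a *uniqueness set* if $X_{\mathcal S}$ has rank $k$. Minimum-norm LS applies $R_{\mathcal S}=U_kX_{\mathcal S}^\dagger$ to the observations. Its noise sensitivity is
$$\xi_2(\mathcal S)=\|R_{\mathcal S}\|_F^2=\|X_{\mathcal S}^\dagger\|_F^2 .$$
These definitions apply to any subspace, with an orthonormal basis in place of $U_k$.

## IV. Problem Setting

We adopt the model of [1]:

- The signal is $x\sim\mathcal N(0,P_k)$, and $k$ is known.
- Each observation carries independent Gaussian noise of variance $k/(N\cdot\mathrm{SNR})$.
- Reconstruction is by minimum-norm LS.

As shown in [1],
$$\mathbb E[\mathrm{MSE}_{\mathcal S}]=k-\operatorname{rank}X_{\mathcal S}+\frac{k}{N\cdot\mathrm{SNR}}\,\xi_2(\mathcal S).\tag{2}$$
The expected signal energy is $k$. On a uniqueness set, $\xi_2/N$ is therefore the factor by which LS amplifies the relative noise.

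For an ordering $v_1,\dots,v_N$, write $\mathcal S_m=\{v_1,\dots,v_m\}$ and
$$\tau_m=\frac kN\big(\xi_2(\mathcal S_m)-\xi_2(\mathcal S_{m-1})\big).$$
The $m$th sample increases the expected MSE if and only if $\mathrm{SNR}<\tau_m$ [1, Theorem 1]. An ordering is *noiseless-optimal* if $\mathcal S_k$ is a uniqueness set. In that case $\tau_m>0$ for $m\le k$, and $\tau_m\le0$ for $m>k$ [1, Theorem 3].

## V. Main Results

Throughout, $C$ and the constants in $O(\cdot)$ are absolute. We fix $\Gamma=10^{11}$, a value chosen to keep the proofs short.

**Definition 1.** The *transition width* at bandwidth $k$ is
$$w=\min\{q-p:\ 1\le p\le k\le q\le N,\ \lambda_{q+1}\ge\Gamma\lambda_p\}.$$

Thus $w$ is at most the number of indices $i>k$ with $\lambda_i<\Gamma\lambda_k$. We always have $w\le\min(k-1,N-k)$, and $w=0$ exactly when $\lambda_{k+1}\ge\Gamma\lambda_k$.

**Theorem 1.** For every $\mathcal G$ and $k$ there is a noiseless-optimal ordering such that, for all $1\le m\le N$,
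$$\xi_2(\mathcal S_m)\le CN\,\min\Big(\frac mk,\frac km\Big)\Big(1+\frac{w}{|m-k|+1}\Big).\tag{3}$$

*Proof.* See Appendix C.

The last factor describes the peak. Exactly $k$ samples amplify the noise by $O(w+1)$, and $k+O(w)$ samples amplify it by $O(1)$. At $m=k$, (3) is never worse than (1) by more than a constant factor. When $k\le N/2$, it is better by a factor of order $k/(w+1)$.

**Remark 1.** Suppose all leverage scores equal $k/N$. By the arithmetic–harmonic mean inequality, every set of size $m$ and rank $\min(m,k)$ has $\xi_2\ge N\min(m/k,k/m)$. For bounded $w$, one ordering is then within a constant factor of the best such set at every sample size.

When $w=0$ we can identify the leading constant.

**Theorem 2.** Suppose $k<N$ and $\varepsilon=\lambda_k/\lambda_{k+1}\le1/\Gamma$. There is a noiseless-optimal ordering with $\xi_2(\mathcal S_k)\le N/(1-90\varepsilon)$ and, for all $m$,
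$$\mathbb E[\mathrm{MSE}_{\mathcal S_m}]\le (k-m)_++\frac{\min(m,k)}{(1-90\varepsilon)\,\mathrm{SNR}}.$$

*Proof.* See Appendix D.

For $\mathrm{SNR}>1/(1-90\varepsilon)$, the error up to sample size $k$ lies below a decreasing straight line. No assumption on degrees, cluster sizes or leverage is needed.

With comparable leverage scores we can control every step. Let $\tau^*$ be the minimum of $\max_m\tau_m$ over all orderings. Some ordering has non-increasing expected MSE if and only if $\mathrm{SNR}\ge\tau^*$.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $L$ be the combinatorial Laplacian, let $k<N$, and let $\ell_-$ and $\ell_+$ be the smallest and largest leverage scores. If $\delta=(\ell_+/\ell_-)^2\lambda_k/\lambda_{k+1}\le c$, then
$$\frac{k}{N\ell_+}\le\tau^*\le(1+C\delta^{1/4})\frac{k}{N\ell_-}.$$
A noiseless-optimal ordering meets the upper bound.

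*Proof.* See Appendix E.

On a vertex-transitive graph with such a gap, $\ell_-=\ell_+=k/N$. The optimal threshold then tends to $1$, or $0$ dB, as $\lambda_{k+1}/\lambda_k\to\infty$, uniformly in $k$ and $N$.

Theorems 1 and 2 rest on the next result, whose constants are small and explicit.

**Theorem 4.**

(a) Let $V\subseteq\mathbb R^N$ have dimension $k$, and let $g_1,\dots,g_k$ be unit vectors with disjoint supports. Suppose the angle $\Theta$ between $V$ and their span is less than $\pi/4$. Then $V$ has a uniqueness set $\mathcal S$, consisting of one vertex from each support, with
$$\xi_2(\mathcal S)\le \frac{N}{\cos2\Theta}.$$
Given $V$ and the $g_i$, a randomised algorithm meets twice this bound with probability at least $1/2$, using $\operatorname{poly}(N,1/\cos2\Theta)$ arithmetic operations.

(b) Let $L$ be the combinatorial Laplacian. Suppose the vertices are partitioned into $k$ parts, each inducing a subgraph whose second Laplacian eigenvalue is at least $\mu>2\lambda_k$. Then $V_k$ has a uniqueness set, consisting of one vertex from each part, with
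$$\xi_2(\mathcal S)\le \frac{N}{1-2\lambda_k/\mu}.$$

*Proof.* See Appendix A.

**Remark 2.** For the normalised Laplacian, $k$ disjoint sets of conductance at most $\rho$ give $\sin^2\Theta\le2\rho/\lambda_{k+1}$, by the argument of [14, Lemma 2.1]. So $\lambda_{k+1}>4\rho$ already gives $k$ samples with $\xi_2\le N/(1-4\rho/\lambda_{k+1})$.

## VI. Examples

Line graphs of expanders show that the size of the eigengap matters, and that both thresholds in Theorem 4 are sharp.

**Theorem 5.** For every $\delta>0$ there is $c_\delta>0$ such that each of the following holds for arbitrarily large graphs and suitable $k$, while every uniqueness set of size $k$ has $\xi_2\ge c_\delta N\log N$.

(a) The graph is regular and unweighted, $\lambda_{k+1}\ge(2-\delta)\lambda_k$, and $V_k$ is within angle $\pi/4+\delta$ of the span of $k$ disjoint indicators.

(b) The graph is weighted and has a partition as in Theorem 4(b), except that only $\mu\ge(2-\delta)\lambda_k$ is required.

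*Proof.* See Appendix F.

Since $\tau_1,\dots,\tau_k$ average to $\xi_2(\mathcal S_k)/N$, every noiseless-optimal ordering of these graphs has $\max_m\tau_m\ge c_\delta\log N$.

A small transition width is not necessary for stability. On a ring, if $k$ is odd and divides $N$, then $k$ equally spaced samples have orthogonal rows and $\xi_2=N$, whatever the value of $w$.

## VII. Discussion

By [1], no ordering has monotone error at every SNR. We have shown that the best ordering can have a high peak only if many frequencies lie within a constant factor of the cutoff. We have also shown that the critical eigenvalue ratio for uniformly stable reconstruction from exactly $k$ vertices is finite and at least $2$.

Three questions remain. Our value of $\Gamma$ is too large for numerical use, and we do not know whether every ratio above $2$ suffices. The worst-case peak grows at least logarithmically and at most linearly in $w$, and we do not determine the rate. Finally, Theorems 1–3 are existence results: we give an efficient algorithm only for Theorem 4(a).

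## Appendix A: Proof of Theorem 4

We use volume sampling restricted to *transversals*, that is, to tuples $s\in C_1\times\dots\times C_k$.

**Lemma 1.** Let $V\subseteq\mathbb R^N$ have dimension $k$, and let $C_1,\dots,C_k$ be disjoint nonempty vertex sets. Let $A_i\preceq I$ be a symmetric matrix indexed by $C_i$. If $|C_i|\ge2$, assume that its two largest eigenvalues have sum at most $0$. Write $A_i[x]=x_{C_i}^TA_ix_{C_i}$. Suppose that, for some $\gamma>0$,
$$\sum_iA_i[x]\ge\gamma\|x\|^2\qquad\text{for all }x\in V.\tag{4}$$
Then some transversal is a uniqueness set for $V$ with $\xi_2\le N/\gamma$.

*Proof.* Let $X$ be an orthonormal basis matrix for $V$, and let $\Psi(s_1,\dots,s_k)$ be the determinant of its rows $s_1,\dots,s_k$. Put $Z=\sum_s\Psi(s)^2$, summed over transversals.

Each $A_i$ has at most one positive eigenvalue, so $A_i[x]\le\langle g_i,x\rangle^2$ for some unit vector $g_i$ supported in $C_i$. By (4), the matrix with rows $g_i^TX$ is invertible. Its determinant is $\sum_s\Psi(s)\prod_ig_i(s_i)$, so $Z>0$.

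Define
$$x^j_s(v)=\Psi(s_1,\dots,s_{j-1},v,s_{j+1},\dots,s_k).$$
This vector lies in $V$ and does not depend on $s_j$. If $\Psi(s)\ne0$, then $x^j_s/\Psi(s)$ equals $1$ at $s_j$ and $0$ at the other samples. It is therefore the $j$th column of the reconstruction matrix.

Take $i\ne j$, and fix all coordinates of $s$ other than $s_i$. The matrix $\Omega(s_i,v)=x_s^j(v)$, indexed by $C_i\times C_i$, is skew-symmetric. Hence $\Omega^T\Omega$ is a nonnegative combination of orthogonal projections of rank two. By Ky Fan's principle, $A_i$ has nonpositive trace against every such projection. Thus
$$\sum_{s_i\in C_i}A_i[x_s^j]=\operatorname{tr}(A_i\Omega^T\Omega)\le0\qquad(i\ne j).\tag{5}$$
For the remaining index, $A_j\preceq I$ gives
$$A_j[x^j_s]\le\sum_{s_j\in C_j}\Psi(s)^2.\tag{6}$$

Apply (4) to $x_s^j$ and sum over $(s_l)_{l\ne j}$. By (5) and (6),
$$\gamma\sum_{(s_l)_{l\ne j}}\|x_s^j\|^2\le Z.$$
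If $s$ is drawn with probability $\Psi(s)^2/Z$, it follows that
$$\mathbb E\,\xi_2\le\frac1Z\sum_j\sum_s\|x_s^j\|^2\le\sum_j\frac{|C_j|}\gamma\le\frac N\gamma.\qquad\blacksquare$$

*Existence in (a).* Take $C_i=\operatorname{supp}g_i$ and $A_i=2g_ig_i^T-I$. Then (4) holds with $\gamma=2\cos^2\Theta-1=\cos2\Theta$.

*Part (b).* Take $A_i=I-2L_i/\mu$, where $L_i$ is the Laplacian of the $i$th induced subgraph. For $x\in V_k$ we have $\sum_iL_i[x]\le x^TLx\le\lambda_k\|x\|^2$. So (4) holds with $\gamma=1-2\lambda_k/\mu$.

*The algorithm in (a).* We run a Markov chain that need not mix, using the local stationarity idea of [19]. Let $Q(s)=\sum_j\|x_s^j\|^2$, and note that $Q(s)\ge\Psi(s)^2$. Each step picks $i$ uniformly and resamples $s_i\in C_i$ with probability proportional to $Q$. Call this resampling kernel $K_i$. The distribution $\nu_*\propto Q$ is stationary.

To initialise, replace the rows $g_i^TX$ one at a time by the row in $C_i$ that maximises the absolute determinant. The determinant starts with absolute value at least $2^{-k/2}$. Each replacement loses at most a factor $\|g_i\|_1\le\sqrt N$. So the initial state has $Q\ge(2N)^{-k}$. Also $\sum_sQ(s)\le NZ/\gamma\le N/\gamma$, by Cauchy–Binet. The initial relative entropy to $\nu_*$ is thus at most $B=k\log(2N)+\log(N/\gamma)$.

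On states with $Q>0$, put
$$\chi_i(s)=\frac{\sum_jA_i[x_s^j]-|C_i|\Psi(s)^2}{Q(s)}.$$
Then $|\chi_i|\le N+1$. By (5) and (6), $K_i\chi_i\le0$. By (4), $\sum_i\chi_i\ge\gamma-N\Psi^2/Q$.

Let $\nu_t$ be the law at time $t$. The chain rule gives
$$\mathrm{KL}(\nu_t\|\nu_*)-\mathrm{KL}(\nu_tK_i\|\nu_*)=\mathrm{KL}(\nu_t\|\nu_tK_i).$$
By convexity and telescoping, the right side averages to at most $B/T$ over $i$ and $0\le t<T$. At a uniformly random such time, Pinsker's inequality therefore gives
$$\mathbb E[N\Psi^2/Q]\ge\gamma-k(N+1)\sqrt{2B/T}.$$
For a polynomially large $T$ this is at least $3\gamma/4$. Since $N\Psi^2/Q\le N$, with probability at least $\gamma/(4N)$ the state has $\xi_2=Q/\Psi^2\le2N/\gamma$. Repeat $\lceil4N/\gamma\rceil$ times and keep the best state. $\blacksquare$

## Appendix B: Clusters from the Transition Width

Let $\pi_v=1$ for the combinatorial Laplacian, and let $\pi_v$ be the weighted degree for the normalised one. We identify a signal $x$ with the function $f=x/\sqrt\pi$ in $L^2(\pi)$. This is an isometry and preserves supports. Under it, $\langle f,Lf\rangle$ is the weighted sum of $(f_u-f_v)^2$ over edges, and $e^{-tL}$ is a reversible Markov kernel. Norms and quadratic forms of vector-valued functions are summed over coordinates.

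**Lemma 2.** Let $1\le p\le q<N$ satisfy $\lambda_{q+1}\ge\Gamma\lambda_p$, and put $w=q-p$. There are $n$ disjoint nonempty sets, with $p-10^9w\le n\le q$, such that every $g$ in the span of their indicators satisfies $\|(I-P_q)g\|\le\|g\|/6$.

*Proof.* Let $H=\exp(-7L/\lambda_{q+1})$ and $h_{uv}=\pi_uH_{uv}$. Write $h(A,B)=\sum_{u\in A,v\in B}h_{uv}$, and define
$$\mathcal E(f)=\langle f,(I-H)f\rangle=\tfrac12\sum_{u,v}h_{uv}(f_u-f_v)^2,\qquad b(A)=\mathcal E(1_A)=h(A,A^c).$$
Set $a=10^{-10}$ and $\beta=1/80$. The spectral theorem gives
$$\mathcal E(f)\le a\|f\|^2\quad(f\in V_p),\qquad\mathcal E(f)\ge0.999\,\|(I-P_q)f\|^2\quad(\text{all }f).\tag{7}$$
For $f\ge0$, Cauchy–Schwarz gives the usual co-area bound
$$\int_0^\infty b(\{f^2>t\})\,dt=\tfrac12\sum_{u,v}h_{uv}|f_u^2-f_v^2|\le\sqrt{2\mathcal E(f)}\,\|f\|.\tag{8}$$

*Step 1: choosing the sets.* Choose $C_1,C_2,\dots$ in turn. Among the nonempty sets $A$ that are disjoint from the earlier ones and satisfy $b(A)\le\beta\pi(A)$, let $C_i$ have the least volume $\pi(A)$. Stop when no such set remains. The volumes $\pi(C_i)$ are non-decreasing. By minimality,
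$$b(C_i\setminus A)\ge b(C_i)-\beta\pi(A)\qquad(A\subseteq C_i).\tag{9}$$

**Claim.** If $D\ne\emptyset$ and $b(D)\le\beta\pi(D)/2$, then more than a quarter of the volume of $D$ lies in sets $C_i$ with $\pi(C_i)\le\pi(D)$.

Cut functions satisfy $b(D\setminus C_i)+b(C_i\setminus D)\le b(D)+b(C_i)$. With (9), this gives $b(D\setminus C_i)\le b(D)+\beta\pi(D\cap C_i)$ for every set $D$. Suppose the claim fails. Remove from $D$, one at a time, all $C_i$ with $\pi(C_i)\le\pi(D)$. The remainder $D'$ is nonempty and satisfies
$$b(D')\le\tfrac34\beta\pi(D)\le\beta\pi(D').$$
The removed sets form an initial segment of the sequence, so $D'$ was a candidate at the next step. That step therefore chose a further set of volume at most $\pi(D)$, a contradiction.

*Step 2: all but $O(w)$ of the sets expand internally.* Call $C_i$ *good* if $b(A)\ge2\beta\pi(A)$ whenever $A\subseteq C_i$ and $\pi(A)\le\pi(C_i)/2$. Otherwise call it *bad*.

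Let $A$ witness that $C_i$ is bad. We show that
$$\|(P_q-P_p)1_A\|^2>10^{-6}\pi(A).\tag{10}$$
Suppose not, and put $f=H1_A$. Splitting the spectrum at $p$ and $q$ gives
$$\mathcal E(f)\le(a+10^{-6}+e^{-14})\pi(A)\le2\cdot10^{-6}\pi(A).$$
Restrict (8) to $1/16\le t\le9/16$. It yields a set $D=\{f>s\}$, with $1/4\le s\le3/4$, such that $b(D)\le\pi(A)/250$.

The $L^1(\pi)$ distance between $f$ and $1_A$ is $2b(A)\le\pi(A)/20$. Hence $\pi(D\triangle A)\le\pi(A)/5$. It follows that
$$b(D)\le\beta\pi(D)/2,\qquad0<\pi(D)<\pi(C_i),\qquad\pi(D\setminus C_i)\le\pi(D)/4.$$
This contradicts the claim, and proves (10).

Witnesses in different bad sets are disjoint, and $P_q-P_p$ has trace $w$. So there are at most $10^6w$ bad sets.

Now let $C_i$ be good, and let $A\subseteq C_i$ have at most half its volume. By (9),
$$2h(A,C_i\setminus A)=b(A)+b(C_i\setminus A)-b(C_i)\ge\beta\pi(A).$$
A reversible chain of conductance $\phi$ has spectral gap at least $\phi^2/2$ [20]. Apply this to $H$ on $C_i$, with moves out of $C_i$ suppressed. For $f$ of mean zero on $C_i$, we obtain
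$$\|f1_{C_i}\|^2\le\frac8{\beta^2}\cdot\frac12\sum_{u,v\in C_i}h_{uv}(f_u-f_v)^2.\tag{11}$$

Let $n$ be the number of good sets, $K$ their union and $W$ the span of their indicators. For $g=\sum_ic_i1_{C_i}\in W$, we have $\mathcal E(g)\le2\sum_ic_i^2b(C_i)\le2\beta\|g\|^2$. By (7), $\|(I-P_q)g\|\le\|g\|/6$. Thus $W'=P_qW$ has dimension $n\le q$, and each unit vector of $W'$ is within $1/6$ of $W$.

Put $d=\dim(V_p\cap W^\perp)\ge p-n$. It remains to prove $d\le10^9w$. We may assume $d\ge1$ and $d\ge10w$.

*Step 3: the remaining directions concentrate in cones.* Let the coordinates of $F_v\in\mathbb R^d$ form an orthonormal basis of $V_p\cap W^\perp$. By (7) and (11),
$$\mathcal E(F)\le ad,\qquad\|F1_K\|^2\le8ad/\beta^2\le10^{-5}d.$$
Let $\nu_v=\pi_v|F_v|^2$, and let $c_{uv}$ be the cosine of the angle between $F_u$ and $F_v$. Vertices with $F_v=0$ are omitted from sums weighted by $\nu$. Orthonormality gives
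$$\sum_u\nu_u=d,\qquad\sum_u\nu_uc_{uv}^2=1\quad(F_v\ne0).\tag{12}$$

Define $\Phi_v=F_v\otimes F_v/|F_v|$, with $\Phi_v=0$ where $F_v=0$. Then $|\Phi_v|=|F_v|$, and
$$2|F_u-F_v|^2-|\Phi_u-\Phi_v|^2=(|F_u|-|F_v|)^2+2|F_u||F_v|(1-c_{uv})^2\ge0.$$
Hence $\mathcal E(\Phi)\le2ad$, and $\|(I-P_q)\Phi\|^2\le3ad$.

Unit vectors of $W'$ have norm at most $1/6$ outside $K$. Therefore
$$\|P_{W'}\Phi\|\le\|\Phi1_K\|+\|\Phi\|/6\le\sqrt d/5.$$
Let $Y$ be the orthogonal complement of $W'$ in $V_q$. We conclude that
$$\|P_Y\Phi\|^2\ge0.95d,\qquad\dim Y=q-n\le d+w\le1.1d.$$

Let $M$ be the operator on $L^2(\pi)$ with kernel $\langle\Phi_u,\Phi_v\rangle=|F_u||F_v|c_{uv}^2$. Then $\operatorname{tr}(P_YM)=\|P_Y\Phi\|^2$. By Cauchy–Schwarz,
$$\sum_{u,v}\nu_u\nu_vc_{uv}^4=\operatorname{tr}M^2\ge\frac{(0.95d)^2}{1.1d}\ge\frac34d.\tag{13}$$

For each $u$ with $F_u\neq0$, define
$$\psi_u(v)=\Big(\frac{|\langle F_u,F_v\rangle|}{|F_u|}-\frac{|F_v|}2\Big)_+=|F_v|\big(|c_{uv}|-\tfrac12\big)_+ .$$
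By (12), the weights $\nu_u\nu_vc_{uv}^2/d$ form a probability distribution. By (13), the mean of $|c_{uv}|$ under it is at least $3/4$. Jensen's inequality gives
$$\sum_u\nu_u\|\psi_u\|^2\ge\sum_{u,v}\nu_u\nu_vc_{uv}^2\big(|c_{uv}|-\tfrac12\big)_+^2\ge\frac d{16}.\tag{14}$$

Again by (12), $\|\psi_u\|\le1$, and for each $v$ the set $\{u:\psi_u(v)>0\}$ has $\nu$-mass at most $4$. Each $\psi_u$ is a $\frac32$-Lipschitz function of $F$. Consequently,
$$\sum_u\nu_u\mathcal E(\psi_u)\le8\cdot\tfrac94\,\mathcal E(F)\le18ad,\qquad\sum_u\nu_u\|\psi_u1_K\|^2\le\|F1_K\|^2\le10^{-5}d.\tag{15}$$

*Step 4: counting.* Let $\sigma(D)=\sum_{i\text{ bad}}\pi(D\cap C_i)/\pi(C_i)$. The claim implies that every set $D$ satisfies
$$\pi(D)\le160\,b(D)+4\pi(D\cap K)+4\sigma(D)\pi(D).$$
Integrate this over $D=\{\psi_u^2>t\}$. Using (8) and $\|\psi_u\|\le1$,
$$\|\psi_u\|^2\le160\sqrt{2\mathcal E(\psi_u)}+4\|\psi_u1_K\|^2+4\sigma(\operatorname{supp}\psi_u).$$

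The bound of $4$ on the $\nu$-mass, together with Step 2, gives $\sum_u\nu_u\sigma(\operatorname{supp}\psi_u)\le4\cdot10^6w$. Sum the last display with weights $\nu_u$. By (14), (15) and Cauchy–Schwarz,
$$\frac d{16}\le(960\sqrt a+4\cdot10^{-5})d+16\cdot10^6w\le\frac d{32}+16\cdot10^6w.$$
Thus $d\le10^9w$. $\blacksquare$

## Appendix C: Proof of Theorem 1

We use three known results.

**(F1)** [8], [9]. A uniqueness set $\mathcal T$ of size $k+D$ contains nested uniqueness sets $\mathcal S_k\subset\dots\subset\mathcal S_{k+D}=\mathcal T$ with
$$\xi_2(\mathcal S_{k+j})\le\frac{D+1}{j+1}\,\xi_2(\mathcal T).$$
They are obtained by greedy deletion.

**(F2)** [21, dual set spectral–Frobenius sparsification]. Suppose $\sum_vz_vz_v^T=I_d$ and $c_v\ge0$. There are weights $\omega_v\ge0$, at most $4d$ of them nonzero, with $\sum_v\omega_vz_vz_v^T\succeq I/4$ and $\sum_v\omega_vc_v\le\sum_vc_v$.

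**(F3)** [22]. Let $G$ be positive definite of order at least $t$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, and let $0\le j\le t$. For some set $J$ of $t$ indices, the Schur complement $G/J$ satisfies
$$\operatorname{tr}(G/J)\le\frac{t+1}{t+1-j}\sum_{l>j}\gamma_l.$$

If $X_{\mathcal S}$ has independent rows, write $G_{\mathcal S}=(X_{\mathcal S}X_{\mathcal S}^T)^{-1}$. Then $\xi_2(\mathcal S)=\operatorname{tr}G_{\mathcal S}$ and $G_{\mathcal S\setminus J}=G_{\mathcal S}/J$. A Schur complement is dominated by the corresponding principal submatrix. So deleting vertices cannot increase the trace or the $l$th largest eigenvalue. It also follows that ordering $\mathcal S$ by increasing diagonal entries of $G_{\mathcal S}$ gives
$$\xi_2(\mathcal S_m)\le\frac m{|\mathcal S|}\,\xi_2(\mathcal S)\qquad(m\le|\mathcal S|).\tag{16}$$

**Lemma 3.** There is a uniqueness set $\mathcal T$ for $V_k$ with $|\mathcal T|\le k+O(w)$ and $\xi_2(\mathcal T)\le28N$.

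*Proof.* Take $p$ and $q$ attaining $w$. If $q=N$, use all the vertices. Otherwise apply Lemma 2. The spaces $W$ and $W'=P_qW$ make an angle whose sine is at most $1/6$. Theorem 4(a) gives a set $\mathcal S$ of $n$ vertices and an interpolation matrix $R$, with range $W'$, such that $\|R\|_F^2\le2N$. If $n=0$, take $\mathcal S=\emptyset$.

The space $V'=\{x\in V_q:x_{\mathcal S}=0\}$ has dimension $q-n=O(w)$. Let $x\in V_q$ and $y=x+\eta$, where $\eta$ is standard Gaussian. Then
$$y-Ry_{\mathcal S}=x'+e,\qquad x'=x-Rx_{\mathcal S}\in V',\qquad e=\eta-R\eta_{\mathcal S}.$$
The vector $e$ vanishes on $\mathcal S$, and elsewhere its two terms are independent. So $\mathbb E\|e\|^2\le3N$.

Apply (F2) to the rows of an orthonormal basis of $V'$, with $c_v=\mathbb Ee_v^2$. If $V'=0$, take $\omega=0$. Let $\hat x'$ be the $\omega$-weighted LS fit to $y-Ry_{\mathcal S}$ in $V'$. Then
$$\mathbb E\|\hat x'-x'\|^2\le4\sum_v\omega_vc_v\le12N.$$

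The estimator $Ry_{\mathcal S}+\hat x'$ is linear and unbiased on $V_q\supseteq V_k$. Its MSE is at most $2(2N+12N)=28N$. It reads only $\mathcal T=\mathcal S\cup\operatorname{supp}\omega$, which has at most $n+4(q-n)=k+O(w)$ vertices. So $\mathcal T$ is a uniqueness set for $V_k$, and the Gauss–Markov theorem gives $\xi_2(\mathcal T)\le28N$. $\blacksquare$

We now build the ordering. Write $|\mathcal T|=k+D$, where $D=O(w)$. Since $w<k$, we also have $D=O(k)$.

*Sizes $k\le m\le k+D$.* Use the chain in (F1). Since $m=O(k)$ in this range, it satisfies (3).

*Sizes $m>k+D$.* For each $i\ge1$ with $2^ik\le N$, (1) gives a uniqueness set $\mathcal T_i$ of size $2^ik$ with $\xi_2\le2N/2^i$. Append the unused vertices of $\mathcal T_1,\mathcal T_2,\dots$ in turn, and then all remaining vertices. Enlarging a uniqueness set cannot increase $\xi_2$. Also $\mathcal S_m\supseteq\mathcal T_i$ once $m\ge|\mathcal T|+2^{i+1}k$. Hence $\xi_2(\mathcal S_m)=O(Nk/m)$ throughout this range.

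*Sizes $m<k$.* Let $\gamma_1\ge\dots\ge\gamma_k$ be the eigenvalues of $G_{\mathcal S_k}$. They are also those of $(X_{\mathcal S_k}^TX_{\mathcal S_k})^{-1}$, and adding $j$ vertices changes this matrix by rank at most $j$. Interlacing and (F1) give, for all $j\ge0$,
$$\sum_{l>j}\gamma_l\le\xi_2(\mathcal S_{k+\min(j,D)})\le28N\Big(1+\frac D{j+1}\Big).$$
The same tail bound holds for every subset of $\mathcal S_k$.

Delete blocks of sizes $t=1,2,4,\dots$ from $\mathcal S_k$, choosing each by (F3) with $j=\lfloor t/2\rfloor$. The order within a block, and within a final incomplete block, is arbitrary. Let $t$ be the size of the last block fully deleted on the way to $\mathcal S_m$. Then $k-m+1\le4t\le8(j+1)$, so
$$\xi_2(\mathcal S_m)\le56N\Big(1+\frac{8D}{k-m+1}\Big).$$
This proves (3) for $m\ge\lceil k/2\rceil$, and shows that $\xi_2(\mathcal S_{\lceil k/2\rceil})=O(N)$. Reordering that set as in (16) proves (3) for smaller $m$. $\blacksquare$

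## Appendix D: Proof of Theorem 2

We work in $L^2(\pi)$, as in Appendix B.

**Lemma 4.** If $k<N$ and $\lambda_{k+1}\ge\Gamma\lambda_k$, there are $k$ nonzero functions $g_i\ge0$ with disjoint supports and $\langle g_i,Lg_i\rangle\le22.5\lambda_k\|g_i\|^2$.

*Proof.* For $k=1$, take a constant function. Otherwise, Lemma 2 with $p=q=k$ gives exactly $k$ sets $C_i$. Put
$$f_i=e^{-L/(10\lambda_k)}1_{C_i},\qquad g_i=(f_i-\tfrac12)_+ .$$
Since $f_i\ge0$ and $\sum_if_i\le1$, the $g_i$ have disjoint supports. Splitting the spectrum at $k$ gives
$$\|f_i-1_{C_i}\|^2\le\big(\tfrac1{100}+\tfrac1{36}\big)\pi(C_i)\le\tfrac1{25}\pi(C_i).$$
The map $t\mapsto(t-\frac12)_+$ is $1$-Lipschitz. Hence $\|g_i\|\ge(\frac12-\frac15)\sqrt{\pi(C_i)}$, and
$$\langle g_i,Lg_i\rangle\le\langle f_i,Lf_i\rangle\le\pi(C_i)\max_{\lambda\ge0}\lambda e^{-\lambda/(5\lambda_k)}\le2\lambda_k\pi(C_i).$$
Since $2/0.09<22.5$, the lemma follows. $\blacksquare$

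An edge meets at most two of the supports. So every $g$ in the span of the $g_i$ satisfies $\langle g,Lg\rangle\le45\lambda_k\|g\|^2$, and hence $\|(I-P_k)g\|^2\le45\varepsilon\|g\|^2$. The angle between this span and $V_k$ thus has $\cos2\Theta\ge1-90\varepsilon$.

Theorem 4(a) supplies $\mathcal S_k$. Order it as in (16), and append the other vertices in any order. Equation (2) gives the stated bound. $\blacksquare$

## Appendix E: Proof of Theorem 3

Every ordering has $\tau_1=k/(N\ell_{v_1})$, which gives the lower bound.

For the upper bound we use the following form of [23, Theorem 1.4]. Let $z_i$ be independent, finitely supported random vectors with $\sum_i\mathbb Ez_iz_i^T\preceq\alpha I$ and $\mathbb E|z_i|^2\le\alpha'$. Then some outcome satisfies
$$\Big\|\sum_iz_iz_i^T\Big\|\le(\sqrt\alpha+\sqrt{\alpha'})^2.\tag{17}$$
This follows from the isotropic case by rescaling and adding short deterministic vectors.

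Put $\varepsilon=\lambda_k/\lambda_{k+1}$, $\kappa=\ell_+/\ell_-$ and $\theta=18\sqrt\varepsilon$, so that $\kappa\theta=18\sqrt\delta$. We take $c\le1/\Gamma$ sufficiently small. Define $H$, $\mathcal E$ and $b$ as in Appendix B, with $q=k$ and $\pi=1$.

*Choosing the sets.* The functions of Lemma 4 satisfy $\mathcal E(g_i)\le158\varepsilon\|g_i\|^2$. By (8), they have disjoint nonempty level sets $D_i$ with $b(D_i)\le\theta|D_i|$. Let $\Pi$ be the projection onto the span of their indicators. On that span $\mathcal E(g)\le2\theta\|g\|^2$. Since $\Pi$ and $P_k$ both have rank $k$, (7) gives $\|P_k-\Pi\|^2\le3\theta$. Consequently, every $f$ satisfies
$$\|(I-\Pi)f\|^2\le3\mathcal E(f)+6\theta\|f\|^2.\tag{18}$$

*Variation within a set.* Let $F_v$ be row $v$ of $U_k$, and let $\bar F_i$ be its mean over $D_i$. The coordinates of $F$ are eigenvectors of $I-H$ with eigenvalues in $[0,7\varepsilon]$. Hence
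$$\mathcal E(F1_{D_i})=\sum_{u\in D_i}\langle F_u,((I-H)F)_u\rangle+\sum_{u\in D_i,\,v\notin D_i}h_{uv}\langle F_u,F_v\rangle\le2\theta\ell_+|D_i|.$$
Applying (18) to $F1_{D_i}$ gives
$$\sum_{v\in D_i}|F_v-\bar F_i|^2\le12\theta\ell_+|D_i|.$$
Also $|D_i||\bar F_i|^2=\|U_k^T1_{D_i}\|^2/|D_i|\le1$. Adding these two bounds gives $\ell_-|D_i|\le1+12\theta\ell_+|D_i|$. Therefore
$$|D_i|\le\frac{1+O(\kappa\theta)}{\ell_-}.\tag{19}$$

*Choosing the samples.* Pick $s_i$ uniformly and independently from $D_i$, and put $z_i=\sqrt{|D_i|}(F_{s_i}-\bar F_i)$. Then $\mathbb E|z_i|^2=O(\kappa\theta)$, and
$$\sum_i\mathbb Ez_iz_i^T\preceq U_k^T(I-\Pi)U_k\preceq3\theta I.$$
By (17), for some outcome the matrix with rows $z_i$ has norm $O(\sqrt{\kappa\theta})$. The matrix with rows $\sqrt{|D_i|}\bar F_i$ has least singular value at least $\sqrt{1-3\theta}$. With (19), the set $\mathcal S_k=\{s_1,\dots,s_k\}$ satisfies
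$$\sigma_{\min}(X_{\mathcal S_k})^2\ge(1-O(\delta^{1/4}))\,\ell_- .$$

List these vertices first, in any order. For $m\le k$, write $G=G_{\mathcal S_m}$ and $v=v_m$. The Schur complement formula and interlacing give
$$\xi_2(\mathcal S_m)-\xi_2(\mathcal S_{m-1})=\frac{(G^2)_{vv}}{G_{vv}}\le\|G\|\le\sigma_{\min}(X_{\mathcal S_k})^{-2}.$$
This bounds $\tau_m$ as required. For $m>k$ we have $\tau_m\le0$. $\blacksquare$

## Appendix F: Proof of Theorem 5

We adapt the girth lower bound for the stretch of spanning trees [25]. The link between stretch and subset selection appears in [9].

*Part (a).* For arbitrarily large even $d$, [24] gives an infinite family of connected $d$-regular graphs with the following properties. A member with $k$ vertices has girth $g\ge\frac23\log_{d-1}k$, and all its adjacency eigenvalues are at least $-2\sqrt{d-1}$.

Let $\mathcal G$ be the line graph of such a base graph, so $N=kd/2$. Let $B$ be the unsigned $N\times k$ incidence matrix. Then
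$$L=2dI-BB^T,\qquad B^TB\succeq(d-2\sqrt{d-1})I.$$
Thus $V_k$ is the range of $B$, with $\lambda_k\le d+2\sqrt{d-1}$ and $\lambda_{k+1}=2d$. The eigenvalue ratio exceeds $2-\delta$ for large $d$.

Orient the base graph so that every in-degree and out-degree is $d/2$, and group the edges by their tails. For $x=Ba$, let $y$ take the value $a_u$ on the edges with tail $u$. Then $\langle x,y\rangle=\|x\|^2/2$ and $\|y\|^2=d\|a\|^2/2$. The angle between $V_k$ and the span of the group indicators therefore satisfies
$$\cos^2\Theta\ge\frac{d-2\sqrt{d-1}}{2d}.$$
So $\Theta\le\pi/4+\delta$ for large $d$.

Let $\mathcal S$ be a uniqueness set of size $k$, so that $R_{\mathcal S}=BB_{\mathcal S}^{-1}$. Since $B_{\mathcal S}$ is invertible, every component of the spanning subgraph with edge set $\mathcal S$ has exactly one cycle, and that cycle is odd.

For $e\notin\mathcal S$, row $e$ of $R_{\mathcal S}$ lists the coefficients in $B_e=\sum_{s\in\mathcal S}c_sB_s$. Solve these equations by removing leaves and then going round each odd cycle. This shows that every $c_s$ lies in $\frac12\mathbb Z$. The edges with $c_s\ne0$, together with $e$, form a subgraph with no vertex of degree one. They therefore contain a cycle, so at least $g-1$ coefficients are nonzero. Hence
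$$\xi_2(\mathcal S)\ge\tfrac14(N-k)(g-1)\ge c_\delta N\log N.$$

*Part (b).* Take as vertices the incident pairs $(u,e)$ of the base graph. Join pairs with the same $u$ by edges of weight $1$. This partitions the vertices into $k$ cliques, each with $\mu=d$. Join the two pairs with the same $e$ by an edge of weight $t$.

Fix the base graph and let $t\to\infty$. The bounded eigenvalues converge to half those of the line graph. The space $V_k$ converges to the range of $B$ with each coordinate duplicated. In particular, $\mu\ge(2-\delta)\lambda_k$ for large $d$ and $t$.

Duplication doubles both the number of vertices and the least value of $\xi_2$ over uniqueness sets of size $k$. For each $k$-set, $1/\xi_2$ depends continuously on $V_k$ if it is defined as $0$ when the set is not a uniqueness set. There are finitely many $k$-sets, so the lower bound holds for large $t$, with $c_\delta$ halved. $\blacksquare$
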